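# On the choice of the dilating cone in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A member of a family of sets is H1-properly minimal if it is minimal for the lower set less relation of some cone that dilates the ordering cone. The other Henig-type notions can be tested on one fixed sequence of cones, or through bounded trade-offs. We ask whether this notion admits a similar test, and we answer negatively for the Pareto order. For finite families of finite sets of rational points, recognizing it is NP-complete with three or more objectives, even for a two-point set, and polynomial with two objectives or for a singleton. With two objectives, every analytic subset of a segment is the trace of the H1-proper solution set of a smooth problem with compact convex values, whether or not the cones are required to be closed. With three or more objectives and cones that need not be closed, as in the original definition, there is an explicit compact family with a strictly minimal member that is H1-properly minimal if and only if the continuum hypothesis holds.

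**Keywords** Set optimization · Henig proper minimality · Dilating cone · NP-completeness · Analytic set · Continuum hypothesis

## 1 Introduction

Proper minimality is used in vector optimization to discard minimal points with degenerate trade-offs. Geoffrion [4] did this by bounding the trade-off ratios, and Henig [7] by asking that the point stay minimal when the ordering cone is replaced by a dilating cone. In finite dimension it matters little which dilating cones are admitted. Narrowing the cone never destroys the minimality of a point, so one may use closed cones from a fixed sequence, such as that of Kaliszewski [11]. Related reformulations are discussed in [15].

In set optimization one compares sets, most often by the lower set less relation (see [13]). Henig's idea was brought to this setting by Huerga, Jiménez and Novo [8]. Huerga, Miglierina, Molho and Novo [9] then distinguished three versions of it, called H1-P, H2-P and H-PS minimality. They showed that the last two can be tested on Kaliszewski's cones and are equivalent to Geoffrion-type conditions, and they characterized H-PS minimality by scalarization. For H1-P minimality, the literal transcription of Henig's definition, they obtained only an inclusion [9, Proposition 4]. They also observed that it does not imply minimality.

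This paper asks how hard it is to find the cone in the definition of H1-P minimality, and whether a trade-off or scalarization test can replace the search. The difficulty is that widening a cone has two opposite effects on sets. It can create a domination, and it can also turn a strict domination into an equivalence. Some members of a family therefore keep directions out of the cone, while others force directions into it. We show that these requirements are rich enough to express satisfiability problems.

We work with the Pareto order in $\mathbb R^p$ and obtain three groups of results. For finite families of finite rational sets, we determine for which dimensions and cardinalities of the tested set the recognition problem is NP-complete. For smooth problems in the plane, we show that the H1-P solution set need not be Borel, which excludes every criterion of the form found in [9] for the other two notions. For $p\ge3$, we show that non-Borel cones may be unavoidable, and that H1-P minimality in an explicit compact family can be undecidable in ZFC.

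We know of no earlier study of these questions, and [8, 9] are the closest works. Our tools are classical: lexicographic orders [6], the Suslin operation [12], the convexity of a strictly convex body with part of its boundary removed, and Sierpiński's form of the continuum hypothesis [14] (see also [2]). An independence result of a similar flavour, in learning theory, is given in [1].

Section 2 contains the definitions and some auxiliary facts. Finite families are treated in Sect. 3, problems with two objectives in Sect. 4, and non-closed cones in Sect. 5. Conclusions are drawn in Sect. 6.

## 2 Preliminaries

Throughout, $p\ge2$ and $K=\mathbb R^p_+$. All cones contain $0$. A *family* is a collection $\mathcal A$ of nonempty compact subsets of $\mathbb R^p$, and it is *compact* if it is compact for the Hausdorff distance. For a convex cone $C$ we write
$$B\preceq_C A\iff A\subseteq B+C .$$
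If $B\preceq_CA$, we write $B\sim_CA$ when also $A\preceq_CB$, and $B\prec_CA$ otherwise.

A set $\hat A\in\mathcal A$ is *$C$-minimal* if no $B\in\mathcal A$ satisfies $B\prec_C\hat A$. It is *minimal* if it is $K$-minimal, and *strictly minimal* if no $B\in\mathcal A\setminus\{\hat A\}$ satisfies $B\preceq_K\hat A$.

A *dilating cone* is a pointed convex cone $C$, not necessarily closed, with $K\setminus\{0\}\subseteq\operatorname{int}C$. Every dilating cone contains one of the closed dilating cones
$$K_{1/n}=\Big\{y\in\mathbb R^p: y_i+\tfrac1n\textstyle\sum_jy_j\ge0\text{ for all }i\Big\},\qquad n\ge1$$
(see [9, Proposition 2]).

**Definition 1** ([9, Definition 2]) A set $\hat A\in\mathcal A$ is

(i) *H1-P minimal* if it is $C$-minimal for some dilating cone $C$;

(ii) *H2-P minimal* if, for some dilating cone $C$, every $B\in\mathcal A$ with $B\preceq_C\hat A$ satisfies $B\sim_K\hat A$;

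(iii) *H-PS minimal* if, for some dilating cone $C$, every $B\in\mathcal A$ with $B\preceq_C\hat A$ equals $\hat A$.

We call a cone as in (i) a *witness* for $\hat A$. In (ii) and (iii) one can always take $C=K_{1/n}$ for some $n$. In (i), by contrast, no closed dilating cone can be dispensed with.

**Example 1** Let $D$ be a closed dilating cone and $Z=\{z:\|z\|^2\le\operatorname{dist}(z,D)\}$. The set $Z$ is compact, meets $D$ only at $0$, and contains a nonzero point of every ray from $0$ that is not contained in $D$. Let $\mathcal A$ consist of the set $\{y\in D:\|y\|\le1\}$ and the singletons $\{-z\}$, $z\in Z$. A dilating cone $C$ is a witness for $\{0\}$ exactly when $D\subseteq C$ and $C\cap Z=\{0\}$. Thus $D$ is the only witness. In particular, the inclusions (i) and (d) of [9, Proposition 4] can be strict.

We shall use three elementary lemmas.

**Lemma 1** Let $C$ be a pointed convex cone. There is a total order on $\mathbb R^p$, compatible with the vector operations, in which the points of $C\setminus\{0\}$ are positive and every nonempty compact set has a least element. For compact sets, $B\preceq_CA$ implies $\min B\le\min A$ in this order.

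*Proof* Put $L_0=\mathbb R^p$. For $i=1,\dots,p$, the pointed convex cone $C\cap L_{i-1}$ is not all of $L_{i-1}$. So there is a linear functional $l_i$ that is nonzero on $L_{i-1}$ and nonnegative on $C\cap L_{i-1}$. Put $L_i=L_{i-1}\cap\ker l_i$. The lexicographic order defined by $(l_1,\dots,l_p)$ has the required properties. □

**Remark 1** If $C$ is dilating and $B\sim_C\hat A$, then $\min B=\min\hat A$ is a Pareto minimal point of both sets. Hence H1-P and H-PS minimality agree for any $\hat A$ that shares no Pareto minimal point with another member. All the phenomena below come from overlapping Pareto fronts.

**Lemma 2** Let $C_0\supseteq K$ be a closed pointed convex cone and let $V$ be a finite set. There is a closed dilating cone $C$ with $C\cap V=C_0\cap V$.

*Proof* The Henig cones of $C_0$ are closed, pointed and convex, contain $C_0\setminus\{0\}$ in their interiors, and decrease to $C_0$ (see [5, Lemma 3.2.51]). A sufficiently narrow one works. □

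**Lemma 3** Let $p>3$ and identify $\mathbb R^3$ with the span of the first three coordinate vectors. The traces on $\mathbb R^3$ of the dilating cones of $\mathbb R^p$ are exactly the dilating cones of $\mathbb R^3$. Hence, for families in $\mathbb R^3$, H1-P minimality and strict minimality mean the same in both spaces.

*Proof* The trace of a dilating cone is clearly dilating. Conversely, let $C_0$ be dilating in $\mathbb R^3$ and put $\pi(y)=(y_1,y_2,y_3)+(\sum_{i>3}y_i)(1,1,1)$. The set $\{0\}\cup\pi^{-1}(C_0\setminus\{0\})$ is a pointed convex cone with trace $C_0$. It contains the open set $\pi^{-1}(\operatorname{int}C_0)$, which contains $K\setminus\{0\}$. Finally, the relation $\preceq_C$ between subsets of $\mathbb R^3$ depends only on the trace of $C$. □

## 3 H1-proper minimality in finite families

In a finite family, H2-P minimality coincides with minimality and H-PS minimality with strict minimality [9, Proposition 5]. When the members are finite sets, both are therefore decided by comparing points. We now consider the corresponding problem for the first notion.

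**Problem (H1)** Given a finite family $\mathcal A$ of finite subsets of $\mathbb Q^p$ and $\hat A\in\mathcal A$, decide whether $\hat A$ is H1-P minimal.

**Theorem 1** Problem (H1) belongs to NP, and every positive instance has a closed witness. The problem is solvable in polynomial time if $p=2$ or if $\hat A$ is a singleton.

*Proof* Let $V$ be the set of vectors $\pm(a-b)$ with $a\in\hat A$ and $b\in\bigcup\mathcal A$. Whether $\hat A$ is $C$-minimal depends only on $C\cap V$. For $U\subseteq V$, let $C_U$ be the convex cone generated by $U\cup K$. Call $U$ *good* if $C_U$ is pointed and $\hat A$ is $C_U$-minimal. Linear programming decides this in polynomial time.

If $C$ is a witness, then $U=C\cap V$ is good, because $U\subseteq C_U\subseteq C$. If $U$ is good, Lemma 2 gives a closed witness. This proves the first assertion.

If $p=2$, a pointed cone $C_U$ is generated by two vectors taken from $V$ and the coordinate vectors. So only $O(|V|^2)$ cones have to be tested.

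Let $\hat A=\{\hat a\}$, and let $U$ be the union of the sets $B-\hat a$ over the members $B$ containing $\hat a$. For a pointed convex cone $C$, the set $\hat A$ is $C$-minimal if and only if $U\subseteq C$ and $\hat a\notin B+C$ for all members $B$ not containing $\hat a$. If some witness satisfies this, so does the smaller cone $C_U$. Hence it suffices to test this one set $U$. □

To treat the remaining cases we introduce a construction that will be used again in Sect. 5. After a rational linear change of variables, we use coordinates $(\xi,\eta,\zeta)$ in $\mathbb R^3$ in which $K$ is generated by
$$r=(0,2,1),\qquad(1,-1,1),\qquad(-1,-1,1).$$
Put
$$d=(1,0,0),\qquad\Lambda=\{(\xi,\eta,1):|\xi|+\eta^2\le9\},\qquad D=\operatorname{cone}\Lambda .$$
The planar convex set $\Lambda$ has no segment in its relative boundary, and $D$ is a closed dilating cone.

We regard the numbers $t\in[0,1]$ as Boolean variables. A *literal* is a pair $\ell=(t,\pm)$, and $\neg\ell$ is the pair with the opposite sign. To the literals we attach the distinct extreme points
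$$u(t,\pm)=(\pm(9-t^2),\,t,\,1)$$
of $\Lambda$. For real numbers $q<q'$ and $t\in[0,1]$, let
$$b(q,q',t)=\frac{q+q'}2\,d+\frac{q'-q}{2(9-t^2)}\,(0,t,1).$$

**Lemma 4** Let $C$ be a dilating cone in $\mathbb R^3$.

(i) For $b=b(q,q',t)$, the vectors $b-qd$ and $b-q'd$ are positive multiples of $u(t,+)$ and $u(t,-)$, respectively. If $b\in sd+C$ for some real $s\notin(q,q')$, then $C$ contains $u(t,+)$ or $u(t,-)$.

(ii) If $q\ne q'$ are real, $v\in\Lambda$ and $0\le\delta\le|q-q'|/20$, then $qd\notin q'd-\delta v+D$.

(iii) Let $A,B$ be compact with $\pm d\in A\subseteq[-1,1]d+K$. If $B$ contains $-d-v$ and $d-v'$ for some $v,v'\in C\setminus\{0\}$, then $A\not\preceq_CB$.

*Proof* (i) The first claim is a direct computation. Since $(0,t,1)\in K$, we have $b-\frac{q+q'}2d\in C$. If $s\le q$, then $b-qd$ is a convex combination of this vector and $b-sd$, so it lies in $C$. If $s\ge q'$, the same holds for $b-q'd$.

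(ii) Points of $D$ satisfy $|\xi|\le9\zeta$. The point $(q-q')d+\delta v$ has $\zeta=\delta$ and $|\xi|\ge|q-q'|-9\delta>9\delta$.

(iii) In the order of Lemma 1, $\min A$ is $d$ or $-d$. Hence $\min B<\min A$. □

**Theorem 2** For every fixed $p\ge3$, Problem (H1) is NP-complete, even if $\hat A$ has two points and all members of $\mathcal A$ have at most three points.

*Proof* By Theorem 1 and Lemma 3, it suffices to reduce 3-SAT [3] to the case $p=3$. Consider a formula with clauses $\ell_{j1}\vee\ell_{j2}\vee\ell_{j3}$. For each clause $j$ we add two new variables $Y_j,Z_j$. We identify the $M$ old and new variables with the numbers $1/M,2/M,\dots,1$ so that $Y_j$ and $Z_j$ are consecutive. As usual, a variable also denotes its positive literal. Put
$$m_j=\tfrac12\big(u(\neg Y_j)+u(\neg Z_j)\big)\in\Lambda ,$$
and call the following pairs *forbidden*:
$$\big(u(Y_j),u(\neg\ell_{j1})\big),\qquad\big(u(Z_j),u(\neg\ell_{j2})\big),\qquad\big(m_j,u(\neg\ell_{j3})\big).$$
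The family $\mathcal A$ consists of $\hat A=\{-d,d\}$ and the sets
$$P_t=\hat A\cup\{b(-1,1,t)\},\qquad N_{v,v'}=\{-d-\tfrac1{10}v,\ d-\tfrac1{10}v'\},$$
where $t$ runs over the $M$ variables and $(v,v')$ over the forbidden pairs. It can be computed in polynomial time.

Suppose that $C$ is a witness for $\hat A$. Since $P_t\preceq_C\hat A$, we must have $b(-1,1,t)\in\hat A+C$. By Lemma 4(i), there is a truth assignment such that $u(\ell)\in C$ for every true literal $\ell$. No forbidden pair lies in $C$, for otherwise $N_{v,v'}\prec_C\hat A$ by Lemma 4(iii).

Assume that clause $j$ is false. Then the three vectors $u(\neg\ell_{ji})$ lie in $C$, so $u(Y_j)$ and $u(Z_j)$ do not. Hence $u(\neg Y_j)$ and $u(\neg Z_j)$ lie in $C$, and so does $m_j$. Thus the third forbidden pair lies in $C$, a contradiction. The formula is therefore satisfied.

Conversely, take a satisfying assignment, and give $Y_j$ and $Z_j$ the truth values of $\ell_{j1}$ and $\ell_{j2}$. Let $C_0\subseteq D$ be the convex cone generated by $K$ and the vectors $u(\ell)$ of the true literals. Since each $u(\ell)$ is extreme in $\Lambda$, it belongs to $C_0$ only if $\ell$ is true. So no forbidden pair of the first two kinds lies in $C_0$.

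For the third kind, let $t,t'$ be the numbers identified with $Y_j,Z_j$, and put
$$l(\xi,\eta,\zeta)=\xi-(t+t')\eta+(9+tt')\zeta .$$
This functional is positive on the generators of $K$ and on all vectors $u(s,+)$, while $l(u(s,-))=(s-t)(s-t')$. As $t,t'$ are consecutive, $l$ is positive on all generators of $C_0$ other than $u(\neg Y_j)$ and $u(\neg Z_j)$, at which it vanishes. Since $l(m_j)=0$, we can have $m_j\in C_0$ only if both $Y_j$ and $Z_j$ are false. In that case $\ell_{j3}$ is true and $u(\neg\ell_{j3})\notin C_0$.

Thus no forbidden pair lies in $C_0$. By Lemma 4(ii), no set $N_{v,v'}$ satisfies $N_{v,v'}\preceq_{C_0}\hat A$. By Lemma 4(i), $P_t\sim_{C_0}\hat A$ for every $t$. So $\hat A$ is $C_0$-minimal, and Lemma 2, applied to the set $V$ in the proof of Theorem 1, provides a witness. □

## 4 H1-proper minimality with two objectives

Let $X$ be a compact metric space, and let $F$ be a Hausdorff continuous map from $X$ to the nonempty compact subsets of $\mathbb R^p$. We call $x\in X$ an H1-P, H2-P or H-PS *solution* if $F(x)$ has the corresponding property in the family $\{F(x'):x'\in X\}$.

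Recall that the *analytic* subsets of $X$ are the projections of Borel subsets of products of $X$ with Polish spaces. There are analytic subsets of $[0,1]$ that are not Borel. By Suslin's theorem, an analytic set with analytic complement is Borel (see [12, Sect. 14]).

We begin with upper bounds, valid for every $p$.

**Proposition 1** The sets of H2-P and H-PS solutions are Borel. The set of points $x$ for which $F(x)$ has a closed witness is analytic.

*Proof* Identify each closed convex cone with its intersection with the closed unit ball. These cones then form a compact metric space $\mathcal C$. The dilating ones form a Borel subset, because pointedness is an open condition and containing $K_{1/n}$ is a closed one.

The relation $B\preceq_CA$ is closed in $(A,B,C)$. Hence $\{(x,x',C):F(x')\prec_CF(x)\}$ is the difference of two compact sets, and it is $\sigma$-compact, as is its projection on $X\times\mathcal C$. So the pairs $(x,C)$ such that $C$ is a closed witness for $F(x)$ form a Borel set, whose projection on $X$ is analytic.

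In the same way, for each $n$, the points $x$ at which Definition 1(ii) or (iii) fails with $C=K_{1/n}$ form a $\sigma$-compact set. This gives the first assertion. □

Our next aim is to show that the analytic bound is attained in the plane. Put $\omega(w)=(w,1-w)$. For a dilating cone $C\subseteq\mathbb R^2$, the set
$$W(C)=\{w\in[0,1]:\omega(w)\cdot c\ge0\text{ for all }c\in C\}$$
is a nonempty compact interval in $(0,1)$. Every nondegenerate compact interval in $(0,1)$ arises in this way from a closed dilating cone.

For $h\in C^2[0,1]$ with $h''<0$, define
$$f_h(w)=\big(h(w)+(1-w)h'(w),\ h(w)-wh'(w)\big),\qquad A_h=\operatorname{conv}f_h([0,1]).$$
We have $\omega(w)\cdot f_h(s)=h(s)+(w-s)h'(s)$. By strict concavity, the minimum of $\omega(w)\cdot a$ over $a\in A_h$ is $h(w)$, and it is attained only at $f_h(w)$.

**Lemma 5** Let $g,h$ be two such functions and let $C$ be a dilating cone.

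(i) If $A_g\preceq_CA_h$, then $g\le h$ on $W(C)$.

(ii) If $g\le h$ on $W(C)$, and $g'=h'$ at all points of $W(C)$ where $g=h$, then $A_g\preceq_CA_h$.

*Proof* Part (i) follows by minimizing $\omega(w)$ on both sides of $A_h\subseteq A_g+C$.

For (ii), separation gives
$$A_g+\operatorname{cl}C=\{a:\omega(w)\cdot a\ge g(w)\text{ for all }w\in W(C)\}.$$
Let $a\in A_h$. It satisfies all these inequalities. If all of them are strict, then $a-\varepsilon(1,1)\in A_g+\operatorname{cl}C$ for some $\varepsilon>0$, so $a\in A_g+\operatorname{int}C$. Otherwise $\omega(w)\cdot a=g(w)=h(w)$ for some $w\in W(C)$, and then $a=f_h(w)=f_g(w)\in A_g$. □

**Theorem 3** Let $S\subseteq[0,1]$ be analytic. There is a $C^\infty$ map $f:[0,1]^3\to\mathbb R^2$ such that, in the family of the sets
$$F(x,y)=\operatorname{conv}\{f(x,y,w):w\in[0,1]\},\qquad(x,y)\in[0,1]^2,$$
the following statements hold.

(i) $F(x,0)$ is strictly minimal for every $x$.

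(ii) If $x\in S$, then $F(x,0)$ has a closed witness.

(iii) If $x\notin S$, then $F(x,0)$ is not H1-P minimal.

*Proof* By [12, Theorem 25.7], there are closed sets $E_\nu\subseteq[0,1]$, indexed by the nonempty finite sequences $\nu$ of natural numbers, such that
$$S=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{n\ge1}E_{\alpha|n}.$$
Partition $(\frac12,1)$ into intervals $J_{(n)}$, $n\in\mathbb N$, that are open on the left and closed on the right. Recursively, partition each $J_\nu=(a_\nu,b_\nu]$ into intervals $J_{(\nu,n)}$, $n\in\mathbb N$, of the same type and with left endpoints larger than $a_\nu$.

Each $t\in(\frac12,1)$ lies in exactly one interval of each level, so it determines a sequence $\alpha$. Every $\alpha$ arises in this way, because $\operatorname{cl}J_{(\nu,n)}\subseteq J_\nu$. Consequently,
$$x\in S\iff\text{there is }t\in(\tfrac12,1)\text{ such that }x\in E_\nu\text{ whenever }t\in J_\nu.\tag{1}$$

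Let $\chi(w)=e^{-1/w}$ for $w>0$ and $\chi(w)=0$ otherwise. Put $\theta_b(w)=\chi(b-w)-\chi(w-b)$, which has the sign of $b-w$. Let $I$ consist of the sequences $\nu$ and two further indices $\mathsf L,\mathsf R$, and define
$$\phi_\nu(w)=\chi(w-a_\nu)\,\theta_{b_\nu}(w),\qquad\phi_{\mathsf L}=\theta_{1/2},\qquad\phi_{\mathsf R}=-\theta_{1/4}.$$
Thus $\phi_\nu$ is zero on $[0,a_\nu]$, positive on $(a_\nu,b_\nu)$ and negative on $(b_\nu,1]$. Each $\phi_i$ has zero derivative at all its zeros.

We also choose the following smooth functions on $[0,1]$:

- $\lambda_\nu\ge0$ with zero set $E_\nu$, and $\lambda_{\mathsf L}=\lambda_{\mathsf R}=1$;
- $\psi$, supported in $[\frac14,\frac12]$, taking both signs and satisfying $|\psi''|\le\frac12$;
- nonzero functions $\beta_i\ge0$, $i\in I$, with pairwise disjoint supports in $(0,1]$.

Enumerate $I$, and scale the $\beta_i$ so that the $n$th term ($n\ge1$) of the series below has $C^{n+2}$ norm at most $2^{-n}$. Then
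$$h_{x,y}(w)=-w^2+x\psi(w)-\sum_{i\in I}\lambda_i(x)\beta_i(y)\phi_i(w)$$
is $C^\infty$ in $(x,y,w)$, and $h_{x,y}''<0$. Put $f(x,y,w)=f_{h_{x,y}}(w)$, so that $F(x,y)=A_{h_{x,y}}$. At most one $\beta_i(y)$ is nonzero, so for some $i\in I$,
$$h_{x',y}-h_{x,0}=(x'-x)\psi-\mu\phi_i,\qquad\mu=\lambda_i(x')\beta_i(y)\ge0.\tag{2}$$

*Claim.* Let $\frac12<t\le1$, and suppose that $h_{x',y}\le h_{x,0}$ on $[\frac18,t]$. Then $x'=x$. Moreover, either $\mu=0$, or $i$ is a sequence $\nu$ with $x\notin E_\nu$ and $t\le b_\nu$.

Indeed, if $\mu>0$, evaluating (2) at $\frac18$ excludes $i=\mathsf R$, and evaluating it at $t$ excludes $i=\mathsf L$. So in all cases $\mu\phi_i$ vanishes on $[\frac14,\frac12]$. Since $\psi$ takes both signs there, $x'=x$. If $\mu>0$, then $\lambda_\nu(x)>0$ and $\phi_\nu(t)\ge0$, which proves the claim.

(i) If $F(x',y)\preceq_KF(x,0)$, then $h_{x',y}\le h_{x,0}$ on $[0,1]$. Since every $b_\nu<1$, the claim with $t=1$ gives $x'=x$ and $\mu=0$. Hence $F(x',y)=F(x,0)$.

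(ii) Take $t$ as in (1) and a closed dilating cone $C$ with $W(C)=[\frac18,t]$. Suppose that $F(x',y)\preceq_CF(x,0)$. By Lemma 5(i), the claim applies. If $\mu=0$, the two sets are equal. Otherwise $x\notin E_\nu$, so $t\notin J_\nu$, and $t\le b_\nu$ then forces $t\le a_\nu$. Hence $h_{x',y}$ and $h_{x,0}$ agree on $W(C)$, together with their derivatives. Lemma 5(ii) gives $F(x,0)\preceq_CF(x',y)$. So $C$ is a witness.

(iii) Let $C$ be any dilating cone and write $W(C)=[s,t]$. If $s>\frac14$, take $i=\mathsf R$. If $s\le\frac14$ and $t\le\frac12$, take $i=\mathsf L$. In the remaining case, (1) provides $i=\nu$ with $t\in J_\nu$ and $x\notin E_\nu$.

In each case $\lambda_i(x)>0$, and $\phi_i$ is nonnegative and not identically zero on $W(C)$. Choose $y$ with $\beta_i(y)>0$. By (2) and both parts of Lemma 5, $F(x,y)\prec_CF(x,0)$. So $C$ is not a witness. □

We can now answer the question about tests. Call a *Borel test* a condition on $\hat A\in\mathcal A$ of the form
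$$\text{there is }n\in\mathbb N\text{ such that }(\hat A,B)\in R_n\text{ for every }B\in\mathcal A,$$
where the $R_n$ are Borel sets of pairs of nonempty compact sets.

The characterizations of H2-P and H-PS minimality in [9] are all Borel tests, with $n$ playing the role of $1/\rho$ or of the trade-off bound. For instance, the trade-off condition of [9, Definition 3] with bound $n$ says the following. Either $\hat A\subseteq B+K$, or some $a\in\hat A\setminus(B+K)$ satisfies
$$\max_i(a_i-b_i)\le n\max_j(b_j-a_j)\quad\text{for all }b\in B.$$
This is an $F_\sigma$ condition on $(\hat A,B)$.

**Corollary 1** There is a compact family of convex subsets of $\mathbb R^2$ in which no Borel test characterizes H1-P minimality, even among the strictly minimal members. This remains true if only closed dilating cones are admitted.

*Proof* Apply Theorem 3 to an analytic set $S$ that is not Borel. For any Borel test, the points $x$ at which $F(x,0)$ fails it form the set
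$$\bigcap_n\{x:(F(x,0),F(x',y))\notin R_n\text{ for some }(x',y)\}.$$
This is a countable intersection of analytic sets, hence analytic. If it were $[0,1]\setminus S$, Suslin's theorem would make $S$ Borel. □

## 5 H1-proper minimality with non-closed cones

In the plane, a convex cone is determined by its closure and by which boundary rays it contains, so it is a Borel set. In $\mathbb R^3$, the cone $D$ of Sect. 3 has a continuum of extreme rays, and each can be kept or removed independently. We show that a compact family can impose countable clauses on these choices.

We return to the notation of Sect. 3. Let $\mathcal L=[0,1]\times\{+,-\}$ be the space of literals. A *clause* is a sequence $\gamma=(\ell_n)_{n\ge0}$ in the compact space $\mathcal L^{\mathbb N}$. Finite clauses are written as eventually constant sequences.

An *assignment* is an arbitrary map $\sigma:[0,1]\to\{+,-\}$, and it makes the literals $(t,\sigma(t))$ true. It *satisfies* a set of clauses if each of them contains a true literal.

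**Theorem 4** Let $\Phi\subseteq[0,1]\times\mathcal L^{\mathbb N}$ be $\sigma$-compact, and put $\Phi_x=\{\gamma:(x,\gamma)\in\Phi\}$. There are a compact family $\mathcal A$ of countable subsets of $\mathbb R^3$ and a continuous injection $x\mapsto\hat A_x$ of $[0,1]$ into $\mathcal A$ with the following properties.

(i) Each $\hat A_x$ is strictly minimal.

(ii) If $C$ is a witness for $\hat A_x$, then $\Phi_x$ is satisfied by the assignment with $\sigma(t)=+$ exactly when $u(t,+)\in C$.

(iii) If $\Phi_x$ is satisfiable, then $\hat A_x$ is H1-P minimal.

*Proof* Write $\Phi=\bigcup_{j\ge1}\Phi^j$ with $\Phi^j$ compact. Put $s_0=-1$ and $s_n=2^{1-n}$ for $n\ge1$. For $x\in[0,1]$, $k\ge1$ and $n\ge0$, put
$$\tau_x=-\frac{2+x}4,\qquad c_k=2^{-k}r-4^{-k}d,\qquad\delta_n=\frac{2^{-n}}{80}.$$
Note that $\delta_n\le|s_n-q|/20$ whenever $q$ is $0$, some $\tau_x$, or some $s_m$ with $m\ne n$. Let $Z_x=\{0,\tau_xd\}\cup\{c_k:k\ge1\}$. The family $\mathcal A$ consists of the sets
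$$\begin{aligned}
\hat A_x&=Z_x\cup\{s_nd:n\ge0\},\\
P_{x,k,t}&=(\hat A_x\setminus\{c_k\})\cup\{b(s_{k+1},s_k,t)\},\\
N_{x,\gamma,j}&=Z_x\cup\{s_nd-j^{-1}\delta_n\,u(\neg\ell_n):n\ge0\},
\end{aligned}$$
where $x,t\in[0,1]$, $k,j\ge1$ and, in the last line, $\gamma=(\ell_n)$ satisfies $(x,\gamma)\in\Phi^j$.

Each of these sets contains $0$ and accumulates only at $0$, so it is compact. For fixed $k$ or $j$, the sets depend continuously on parameters ranging over a compact space. As $k\to\infty$ or $j\to\infty$, their Hausdorff distance to $\hat A_x$ tends to zero uniformly. Hence $\mathcal A$ is compact.

Let $C\subseteq D$ be a convex cone. A point with $\zeta=0$ cannot belong to $y+C$ if $y$ has $\zeta>0$, which is the case for the points $c_k$ and $b(s_{k+1},s_k,t)$. Together with Lemma 4(ii), this gives two facts.

(a) If $B\in\mathcal A$ has first index $x'\ne x$, then $\tau_xd\notin B+C$. In particular, $B\not\preceq_C\hat A_x$.

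(b) We have $s_nd\in N_{x,\gamma,j}+C$ if and only if $u(\neg\ell_n)\in C$.

(i) No vector $u(\ell)$ lies in $K$. By (a) and (b), it only remains to exclude $P_{x,k,t}\preceq_K\hat A_x$. Suppose that $c_k-y\in K$ with $y\in P_{x,k,t}$.

The functional $2\zeta-\eta$ is nonnegative on $K$, where it vanishes only on $\mathbb R_+r$. It vanishes on $\hat A_x$ and is positive at $b(s_{k+1},s_k,t)$. Hence $y\in\hat A_x\setminus\{c_k\}$ and $c_k-y\in\mathbb R_+r$. So $y$ has first coordinate $-4^{-k}$. But $c_k$ is the only point of $\hat A_x$ with this first coordinate, a contradiction.

(ii) Since $r\in\operatorname{int}C$, we can fix $k$ with $c_k=2^{-k}(r-2^{-k}d)\in C$. As $0\in P_{x,k,t}$, we get $P_{x,k,t}\preceq_C\hat A_x$ for every $t$. The $C$-minimality of $\hat A_x$ then yields $b(s_{k+1},s_k,t)\in\hat A_x+C$.

Every point of $\hat A_x$ lies in $sd+K$ for some $s\in[-1,1]\setminus(s_{k+1},s_k)$. By Lemma 4(i), $C$ contains $u(t,+)$ or $u(t,-)$. Hence $u(\ell)\in C$ for every literal $\ell$ that is true under $\sigma$.

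Suppose that $(x,\gamma)\in\Phi^j$ and that $\gamma$ has no true literal. Then all the vectors $u(\neg\ell_n)$ lie in $C$, so $N_{x,\gamma,j}\preceq_C\hat A_x$. Since $s_0=-1$ and $s_1=1$, Lemma 4(iii) shows that $N_{x,\gamma,j}\prec_C\hat A_x$, a contradiction.

(iii) Let $\sigma$ satisfy $\Phi_x$, and put
$$C=\operatorname{int}D\ \cup\bigcup_{t\in[0,1]}\mathbb R_+\,u(t,\sigma(t)).$$
The open segment between two distinct points of $\Lambda$ lies in $\operatorname{int}D$. So $C$ is convex, and it is a dilating cone. Moreover, $u(\ell)\in C$ exactly when $\ell$ is true.

Let $B\in\mathcal A$ satisfy $B\preceq_C\hat A_x$. By (a), its first index is $x$. Every clause in $\Phi_x$ has a true literal $\ell_n$, for which $u(\neg\ell_n)\notin C$. So by (b), $B$ is not one of the sets $N_{x,\gamma,j}$. Thus $B=\hat A_x$ or $B=P_{x,k,t}$, and in the second case $B\subseteq\hat A_x+C$ by Lemma 4(i). Hence $C$ is a witness. □

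By Lemma 3, the consequences below need only be proved for $p=3$. In the first two we take $\Phi=[0,1]\times\Gamma$, where $\Gamma$ is a $\sigma$-compact set of clauses, and $\hat A=\hat A_0$.

**Corollary 2** For every $p\ge3$, there is a compact family with a strictly minimal member that is H1-P minimal but has no Borel witness. In particular, it has no closed witness.

*Proof* Let $T$ be an irrational rotation of $[0,1)$. Let $\Gamma$ consist of the clauses $(t,+)\vee(Tt,+)$ and $(t,-)\vee(Tt,-)$, for $t\in[0,1)$. This set is $\sigma$-compact, and it expresses that $\sigma(Tt)\ne\sigma(t)$ for all $t$. It is satisfied by choosing a point in each orbit and alternating the signs along the orbit.

If a witness were Borel, then by Theorem 4(ii) there would be a Borel set $Y\subseteq[0,1)$ with $TY=[0,1)\setminus Y$. This set would have measure $\frac12$ and be invariant under $T^2$, contrary to the ergodicity of $T^2$. □

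Let $\Delta=\{0,1\}^{\mathbb N}$. We recall Sierpiński's equivalence [14, 2]. The continuum hypothesis holds if and only if there are countable sets $Y_y\subseteq\Delta$, $y\in\Delta$, such that
$$z\in Y_y\ \text{ or }\ y\in Y_z\qquad\text{for all }y,z\in\Delta.\tag{3}$$
Indeed, under the hypothesis one takes the closed initial segments of a well-ordering of type $\omega_1$. If it fails, take $Z\subseteq\Delta$ of cardinality $\aleph_1$ and $y\notin\bigcup_{z\in Z}Y_z$. Then (3) would force $Z\subseteq Y_y$.

**Corollary 3** For every $p\ge3$, there is an explicitly defined compact family with a strictly minimal member $\hat A$ that is H1-P minimal if and only if the continuum hypothesis holds. Hence, if ZFC is consistent, it neither proves nor refutes that $\hat A$ is H1-P minimal.

*Proof* Fix an explicit continuous injection $v:\Delta\times\Delta\times\mathbb N\to[0,1]$, for example by ternary expansions. Let $\Gamma$ consist of the clauses
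$$\bigvee_{n}\big[(v(y,z,n),+)\vee(v(z,y,n),+)\big]\qquad(y,z\in\Delta),$$
$$(v(y,z,n),-)\vee(v(y,z',n),-)\qquad(y,z,z'\in\Delta,\ z\ne z',\ n\in\mathbb N).$$
The clauses depend continuously on parameters that range over $\sigma$-compact spaces, so $\Gamma$ is $\sigma$-compact.

Given an assignment that satisfies $\Gamma$, put $Y_y=\{z:\sigma(v(y,z,n))=+\text{ for some }n\}$. These sets are countable by the second group of clauses, and they satisfy (3) by the first. Conversely, given countable sets with (3), enumerate each $Y_y$ and let $\sigma(v(y,z,n))=+$ exactly when $z$ is the $n$th element of $Y_y$. This assignment satisfies $\Gamma$.

Theorem 4 now gives the equivalence. The last assertion follows from the theorems of Gödel and Cohen (see [10]). □

Finally, the analytic bound of Proposition 1 fails for non-closed cones. Recall that the *projective* sets are obtained from Borel sets by finitely many projections and complementations, and that not all of them are analytic [12, Sect. 37].

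**Corollary 4** Let $p\ge3$ and let $S\subseteq[0,1]$ be projective. There is a compact family containing an arc $(\hat A_x)_{x\in[0,1]}$ of strictly minimal members such that $\hat A_x$ is H1-P minimal if and only if $x\in S$.

*Proof* Every analytic subset of a Polish space $E$ is the projection of a $G_\delta$ subset of $E\times\Delta$. Hence there are $k\ge1$ and a $G_\delta$ set $G\subseteq[0,1]\times\Delta^k\times\Delta^k$ such that
$$x\in S\iff\forall y_1\,\exists z_1\cdots\forall y_k\,\exists z_k:\ (x,y,z)\in G .$$
Equivalently, $x\in S$ if and only if there are maps $g_i:\Delta^i\to\Delta$, $1\le i\le k$, such that $(x,y,z)\in G$ whenever $z_i=g_i(y_1,\dots,y_i)$ for all $i$.

Inject the disjoint union of the spaces $\Delta^i\times\mathbb N$ continuously into $[0,1]$. Read the truth value of the variable attached to $(y_1,\dots,y_i,n)$ as the $n$th digit of $g_i(y_1,\dots,y_i)$. For each $(x,y,z)\notin G$, put into $\Phi_x$ the clause stating that, for some $i$ and $n$, this digit differs from the $n$th digit of $z_i$.

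This clause depends continuously on $(y,z)$, and the complement of $G$ is $\sigma$-compact. So $\Phi$ is $\sigma$-compact. By construction, $\Phi_x$ is satisfiable exactly when $x\in S$, and Theorem 4 applies. □

Table 1 summarizes the results.

**Table 1** Complexity of the Henig-type notions for the Pareto order

| | H2-P and H-PS | H1-P, closed cones only | H1-P |
|---|---|---|---|
| Finite rational data, $p=2$ | polynomial | polynomial | polynomial |
| Finite rational data, $p\ge3$ | polynomial | NP-complete | NP-complete |
| Compact families, $p=2$ | Borel | analytic, possibly not Borel | possibly not Borel |
| Compact families, $p\ge3$ | Borel | analytic | any projective trace on an arc; may depend on the continuum hypothesis |

## 6 Conclusions

We have studied the choice of the dilating cone in the definition of H1-P minimality for the Pareto order. For finite families of finite rational sets, this choice is NP-complete exactly outside the polynomial cases of two objectives or a singleton. For compact families it cannot be replaced by any Borel test, and hence by no trade-off or scalarization criterion of the form given in [9] for the other two notions. Restricting attention to closed cones, convex values and strictly minimal members does not remove this obstruction. With three or more objectives, non-closed cones change the notion itself and can make it undecidable in ZFC.

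These results support the use of H2-P or H-PS minimality when members of the family share Pareto minimal points. When they do not, the three notions agree by Remark 1.

Two questions remain open here. One is the complexity of Problem (H1) when the members are polytopes rather than finite sets. The other is the exact class of H1-P solution sets in the plane when non-closed cones are admitted.
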